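\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{Sharp energy bound for transport of an interacting particle system by finitely many drift controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how close the random mass distribution of a stochastic flow with interaction can be brought to a target measure by finitely many common controls of expected energy $E$. The coefficients are bounded, Lipschitz and independent of time. The controls enter only the drift, and do so linearly. At the target, the noise has infinite rank and is weakly continuous in the measure. For any number of control fields of class $C^{s-1,1}$, we prove that the mean square terminal distance is at least $cE^{-1-1/s}$. We construct two fields of this class, one of them measure-dependent, which attain this order whenever the uncontrolled coefficients are smooth in space and the target is the image of a compactly supported initial measure under an orientation-preserving diffeomorphism. For infinitely smooth fields the bound is $E^{-1-o(1)}$, and the term $o(1)$ may decay arbitrarily slowly. As an application, we find the best possible order of the optimal cost when the quadratic control penalty is small.
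\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we study the accuracy with which interacting particles in a common random environment can be brought to a prescribed mass distribution. The particles obey a controlled stochastic differential equation with interaction in the sense of A.A. Dorogovtsev \cite{Dor}:
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX(u,t)=\Big[b_0(X(u,t),\mu_t)+\sum_{i=1}^k\alpha^i_t\,b_i(X(u,t),\mu_t)\Big]dt\\[1mm]
\qquad\qquad\quad+\int_{\R^d}\sigma(X(u,t),\mu_t,r)W(dt,dr),\\[1mm]
X(u,0)=u,\quad u\in\R^d,\\[1mm]
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
Here $W$ is an $m$-dimensional Brownian sheet, and $b_1,\dots,b_k$ are called the control fields. The same control $\alpha$ acts on all particles. It is admissible if it is progressively measurable for the filtration of the sheet and has finite energy
$$
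\mathcal E(\alpha)=\E\int_0^T|\alpha_t|^2dt .
$$

A maximum principle for equations with interaction was obtained by Dorogovtsev, Han, Hlyniana and Li \cite{DHHL}. Their motivation is a random version of the Monge--Kantorovich problem, in which the terminal cost is the expected distance from $\mu_T$ to a target $\nu$. They propose kernel distances, which we write as
\begin{equation}\label{rho}
\rho^2(\mu,\nu)=\iint\Gamma(x-x')\,(\mu-\nu)(dx)\,(\mu-\nu)(dx').
\end{equation}
A maximum principle does not say how small the terminal cost can be made. This is measured by
$$
D_\rho(E)=\inf_{\mathcal E(\alpha)\le E}\E\rho^2(\mu_T,\nu),\qquad
D_W(E)=\inf_{\mathcal E(\alpha)\le E}\E W_2^2(\mu_T,\nu),
$$
where $W_2$ is the Wasserstein distance. In the linear quadratic example solved in \cite{DHHL}, the terminal cost compares only the means of $\mu_T$ and $\nu$. Such a cost can be made exponentially small in $E$ (see Remark \ref{means}). We take kernels for which $\rho$ is a metric, such as the Gaussian kernel, and show that the answer is then a power of $E$.

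If $\mu_0$ consists of $n$ heavy points, then \eqref{state} is a controlled diffusion in $\R^{nd}$, and $nd$ control fields are enough to act in every direction. For a general $\mu_0$ the sheet acts in infinitely many directions, while only $k$ controls are available. In a McKean--Vlasov equation the independent noises average out and the terminal measure is deterministic. Here they do not, and the control must follow the realization of the sheet up to time $T$.

For linear stochastic equations, obstructions to exact controllability by drift controls go back to Peng \cite{Peng}. Wang, Yang, Yong and Yu \cite[Theorem 3.3]{WYYY} construct an unreachable random terminal state by projecting the equation, near the terminal time, on a direction that annihilates the control matrix. For nonlinear fields there may be no such direction, because Lie brackets produce new ones. Indeed, Agrachev and Sarychev \cite{AS} give bracket conditions for approximate controllability of deterministic continual ensembles of points. Goncharova, Pogodaev and Staritsyn \cite{GPS} use brackets of measure-dependent fields to control finitely many observables of a deterministic nonlocal continuity equation. In finite dimensions, the price of a bracket is given by the ball--box theorem \cite{Jean}. Almost sure target problems for conditional laws are treated by dynamic programming in \cite{BDK}. We are not aware of earlier estimates for $D_\rho$ or $D_W$.

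In our case, let the coefficients satisfy the boundedness and continuity assumption (A) of Section \ref{sec_BS}, and let the noise have infinite rank at $\nu$. The Gaussian noise coefficient considered in \cite{DHHL} has infinite rank at every measure with infinite support. Suppose that the control fields have bounded Lipschitz derivatives in $(x,\mu)$ up to order $s-1$. We prove that, for every $k$,
\begin{equation}\label{main}
D_\rho(E)\ge cE^{-1-1/s},\qquad E\ge1 .
\end{equation}
Since $\rho\le CW_2$, the same bound holds for $D_W$.

We then show that \eqref{main} cannot be improved. Assume in addition that $b_0$ and $\sigma$ are smooth in $x$, that $\mu_0$ has compact support, and that $\nu$ is its image under an orientation-preserving diffeomorphism. We construct two fields of the above regularity, depending only on $d$, $s$ and the mean of $\nu$, for which
$$
D_\rho(E)\asymp D_W(E)\asymp E^{-1-1/s}.
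$$
Thus the best exponent is decided by the smoothness of the control fields. It is the same in all dimensions and for all $k\ge2$, and it is larger for rougher fields. For infinitely smooth fields we have $D_\rho(E)\ge E^{-1-o(1)}$, and no rate can be given for the term $o(1)$. The bound $E^{-1-o(1)}$ also holds for a single Lipschitz field, so two controls are needed in the construction.

The lower bound combines a projection as in \cite{WYYY} with the Chen--Fliess expansion \cite{Fliess}. The direction of projection is random and annihilates the first $s$ levels of the expansion. The main difficulty is the upper bound, where two scalar controls must cancel infinitely many modes of the noise without even a logarithmic loss. In our construction the first control moves the centre of mass, and the position of the centre selects the mode on which the second control acts.

The paper is organized as follows. Section \ref{sec_BS} contains the assumptions and defines the rank of the noise. In Section \ref{sec_Diff}, we expand functions of a measure along the control fields. The lower bounds are proved in Section \ref{sec_Low}, and the two fields are constructed in Section \ref{sec_Up}. In Section \ref{sec_Q}, we apply the results to a quadratic cost.

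\section{Brownian Sheet and the Rank of the Noise}\label{sec_BS}

Let $(\mathcal F_t)$ be the augmented filtration of $W$. An integral with respect to $W$ is a series of It\^o integrals with respect to independent Wiener processes \cite{Dor,DHHL}. Hence the It\^o isometry and the Burkholder--Davis--Gundy inequality apply to it. We regard $\sigma(x,\mu)=\sigma(x,\mu,\cdot)$ as an element of $L^2(\R^d;\R^{d\times m})$. The space $\mathcal P_2$ of probability measures on $\R^d$ with finite second moment carries the metric $W_2$, and $\mu_0,\nu\in\mathcal P_2$. The following assumption is in force throughout.

\medskip
\noindent\textbf{(A)} The functions $b_0,\dots,b_k,\sigma$ are bounded and Lipschitz on $\R^d\times\mathcal P_2$. If $\mu_n\to\nu$ weakly, then $\sigma(x,\mu_n)\to\sigma(x,\nu)$ for every $x$.
\medskip

Let $H=L^2(\mu_0;\R^d)$, with norm $\|\cdot\|$, and put $X_t=X(\cdot,t)$. We have $W_2(\mu_0\circ X^{-1},\mu_0\circ Y^{-1})\le\|X-Y\|$. So \eqref{state} is an equation in $H$ with Lipschitz constant $C(1+|\alpha_t|)$. By localization, it has a unique solution for each admissible control. Controls that agree up to a stopping time give solutions that agree up to that time. For a function $F$ on $\mathcal P_2$ and $X\in H$, we write $F(X)$ for $F(\mu_0\circ X^{-1})$. Positive constants $c,C$ may change from line to line and never depend on the control.

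In \eqref{rho} we take $\Gamma(x)=\int e^{ix\cdot z}\hat\Gamma(z)dz$, where $\hat\Gamma$ is even, continuous and strictly positive, and $\int(1+|z|^2)\hat\Gamma(z)dz<\infty$. In terms of characteristic functions,
$$
\rho^2(\mu,\mu')=\int|\hat\mu(z)-\hat\mu'(z)|^2\hat\Gamma(z)dz\le CW_2^2(\mu,\mu').
$$
Let $\mathcal D$ be the space of real Schwartz functions with compactly supported Fourier transform. It is dense in the real Schwartz space. By the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
\Big|\int\varphi\,d\mu-\int\varphi\,d\mu'\Big|\le C_\varphi\,\rho(\mu,\mu'),\qquad\varphi\in\mathcal D .
\end{equation}
In particular, convergence in $\rho$ implies weak convergence.

\begin{definition}
For $\varphi\in\mathcal D$, put
$$
S\varphi(\mu)=\int\nabla\varphi(x)^{\top}\sigma(x,\mu)\,\mu(dx)\in L^2(\R^d;\R^m).
$$
The rank of the noise at $\nu$ is the dimension of $\{S\varphi(\nu):\varphi\in\mathcal D\}$.
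\end{definition}

\begin{example}\label{gauss}
Let $m=d$ and $\sigma(x,\mu,r)=e^{-|x-r|^2}I_d$. Then $S\varphi(\nu)$ is the convolution of a Gaussian function with the measure $\nabla\varphi\,d\nu$. It vanishes exactly when $\nabla\varphi=0$ on the support of $\nu$. Since $\mathcal D$ is dense, $\nabla\varphi$ can be prescribed at any finite set of points. So the rank is $nd$ if $\nu$ consists of $n$ heavy points, and it is infinite if the support of $\nu$ is infinite.
\end{example}

\begin{lemma}\label{gram}
If the rank at $\nu$ is at least $N$, then there are $\varphi_1,\dots,\varphi_N\in\mathcal D$ and $c,\eta>0$ such that the Gram matrix $Q(\mu)$ of $S\varphi_1(\mu),\dots,S\varphi_N(\mu)$ satisfies $Q(\mu)\ge cI_N$ whenever $\rho(\mu,\nu)\le\eta$.
\end{lemma}

\begin{proof}
Choose the $\varphi_i$ so that $Q(\nu)$ is invertible. It is enough to show that each $S\varphi$ is $\rho$-continuous at $\nu$. Let $\rho(\mu_n,\nu)\to0$. By Skorokhod's theorem, there are random variables $x_n\to x$ with laws $\mu_n$ and $\nu$. By (A), $\nabla\varphi(x_n)^\top\sigma(x_n,\mu_n)$ converges boundedly to $\nabla\varphi(x)^\top\sigma(x,\nu)$. Taking expectations gives $S\varphi(\mu_n)\to S\varphi(\nu)$.
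\end{proof}

\section{Differentiation Along the Control Fields}\label{sec_Diff}

We measure smoothness with the Lions derivative $\partial_\mu$; see \cite[Chapter 5]{CD}. Each differentiation in $\mu$ adds a space variable, so we consider functions $f(x_1,\dots,x_l,\mu)$ with any $l\ge0$.

\begin{definition}
The class $\Lip_1$ consists of the bounded Lipschitz functions. A function $f\in\Lip_1$ belongs to $\Lip_{s+1}$ if it is differentiable in the space variables and in $\mu$, and the functions $\nabla_{x_i}f$ and a version of $\partial_\mu f(x_1,\dots,x_l,\mu)(x_{l+1})$ belong to $\Lip_s$. We put $\Lip_\infty=\bigcap_s\Lip_s$.
\end{definition}

For functions that do not depend on $\mu$, $\Lip_s$ is the usual space $C_b^{s-1,1}$. As in \cite{GPS}, we differentiate a function of a measure along $b_i$:
$$
\mathcal L_if(\mu)=\int\partial_\mu f(\mu)(x)\cdot b_i(x,\mu)\,\mu(dx).
$$
For $\varphi_1,\dots,\varphi_N\in\mathcal D$, put $F(\mu)=\big(\int\varphi_id\mu\big)_{i\le N}\in\R^N$. Then $F\in\Lip_\infty$. Consider in $H$ the equation without noise and without $b_0$:
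\begin{equation}\label{ode}
\dot Y_t(u)=\sum_{i=1}^k\alpha^i_t\,b_i\big(Y_t(u),\mu_0\circ Y_t^{-1}\big),\qquad t_0\le t\le T .
\end{equation}
The next lemma is the Chen--Fliess expansion \cite{Fliess} in this setting.

\begin{lemma}\label{fliess}
Let $b_1,\dots,b_k\in\Lip_s$ and $\int_{t_0}^T|\alpha_t|dt\le\ell$. Then $F(Y_T)-F(Y_{t_0})$ lies within distance $C\ell^{s+1}$ of the linear span of the vectors
\begin{equation}\label{words}
\mathcal L_{i_1}\cdots\mathcal L_{i_n}F(Y_{t_0}),\qquad 1\le n\le s,\quad 1\le i_1,\dots,i_n\le k .
\end{equation}
\end{lemma}

\begin{proof}
By induction, each class $\Lip_n$ is closed under sums and products. It is also closed under integration of one variable with respect to $\mu$, because for $f\in\Lip_2$
$$
\partial_\mu\Big[\int f(x,\mu)\mu(dx)\Big](x')=\nabla_xf(x',\mu)+\int\partial_\mu f(x,\mu)(x')\,\mu(dx).
$$
Hence $\mathcal L_i$ maps $\Lip_{n+1}$ to $\Lip_n$ for $n\le s$, and $\mathcal L_{i_1}\cdots\mathcal L_{i_n}F\in\Lip_{s+1-n}$.

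For $f\in\Lip_2$, the chain rule gives
$$
f(Y_t)=f(Y_{t_0})+\sum_i\int_{t_0}^t\alpha^i_{t'}\,\mathcal L_if(Y_{t'})dt'.
$$
Apply this identity $s$ times, starting from $F$. In the resulting $s$-fold integrals, replace $Y_{t'}$ by $Y_{t_0}$. We obtain a linear combination of the vectors \eqref{words}. The last integrands are Lipschitz and $\|Y_{t'}-Y_{t_0}\|\le C\ell$, so the replacement costs at most $C\ell^{s+1}$.
\end{proof}

\section{Lower Bound for the Terminal Distance}\label{sec_Low}

We use only a short final interval $[t_0,T]$, where $t_0=T-\tau$. Let $F$ and $Q$ be built from the functions of Lemma \ref{gram}. We first separate the action of the control from that of the noise.

\begin{lemma}\label{linear}
Let $\sqrt\tau\le\lambda\le1$ and $\int_{t_0}^T|\alpha_t|dt\le\lambda$ almost surely. Let $Y$ solve \eqref{ode} with $Y_{t_0}=X_{t_0}$. Then $\E\rho^2(\mu_T,\mu_{t_0})\le C\lambda^2$, and
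$$
F(\mu_T)=F(Y_T)+G+\mathcal R,\qquad\E|\mathcal R|\le C\lambda\sqrt\tau,
$$
where, conditionally on $\mathcal F_{t_0}$, the vector $G$ is centred Gaussian with covariance $\tau Q(\mu_{t_0})$.
\end{lemma}

\begin{proof}
Define the following elements of $H$:
\begin{align*}
V_t&=\int_{t_0}^tb_0(X_{t'},\mu_{t'})dt'+\int_{t_0}^t\int_{\R^d}\sigma(X_{t'},\mu_{t'},r)W(dt',dr),\\
\Xi&=\int_{t_0}^T\int_{\R^d}\sigma(X_{t_0},\mu_{t_0},r)W(dt,dr).
\end{align*}
Put $V^*=\sup_t\|V_t\|$. Doob's inequality gives $\E(V^*)^2\le C\tau$. Since $\|X_t-X_{t_0}\|\le C\lambda+V^*$, we have $\E\|X_t-X_{t_0}\|^2\le C\lambda^2$. This proves the first claim. With the It\^o isometry, it also gives $\E\|V_T-\Xi\|^2\le C\lambda^2\tau$.

Subtracting \eqref{ode} from \eqref{state}, we get
$$
\|X_t-Y_t-V_t\|\le C\int_{t_0}^t|\alpha_{t'}|\,\|X_{t'}-Y_{t'}\|dt'.
$$
Gronwall's inequality, applied pathwise, yields
$$
\|X_T-Y_T\|\le CV^*,\qquad\|X_T-Y_T-V_T\|\le C\lambda V^*.
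$$
On $H$, the function $F$ has a bounded Lipschitz derivative $DF$, and $\|Y_T-X_{t_0}\|\le C\lambda$. Therefore
$$
|F(X_T)-F(Y_T)-DF(X_{t_0})\Xi|\le C\big(\lambda V^*+(V^*)^2+\|V_T-\Xi\|\big).
$$
The right-hand side has expectation at most $C\lambda\sqrt\tau$. Finally, the components of $G=DF(X_{t_0})\Xi$ are $\int_{t_0}^T\int S\varphi_i(\mu_{t_0})(r)W(dt,dr)$, so $G$ has the stated conditional law.
\end{proof}

\begin{lemma}\label{small}
Let $b_1,\dots,b_k\in\Lip_s$, and let the rank of the noise at $\nu$ be at least
$$
N_s=2+k+k^2+\dots+k^s .
$$
Then there are $C,\tau_0>0$ such that, for all $\tau\le\tau_0$, $\varepsilon\in(0,1]$ and admissible $\alpha$,
$$
\Pb\Big(\rho(\mu_T,\nu)\le\varepsilon\sqrt\tau,\ \Big(\int_{T-\tau}^T|\alpha_t|dt\Big)^{s+1}\le\varepsilon\sqrt\tau\Big)\le C\big(\varepsilon+\tau^{1/(4s+4)}\big).
$$
\end{lemma}

\begin{proof}
Put $\ell=(\varepsilon\sqrt\tau)^{1/(s+1)}$ and $\lambda=\tau^{1/(2s+2)}$. Switch the control off as soon as $\int_{t_0}^t|\alpha|$ exceeds $\ell$. This does not change $\mu_T$ on the event in question. So we may assume that $\int_{t_0}^T|\alpha|\le\ell\le\lambda$ almost surely.

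Take $N=N_s$. The vectors \eqref{words}, together with $F(\mu_{t_0})-F(\nu)$, are $N-1$ vectors of $\R^N$, and all of them are $\mathcal F_{t_0}$-measurable. The Gram--Schmidt procedure gives an $\mathcal F_{t_0}$-measurable unit vector $z$ orthogonal to them. By Lemmas \ref{fliess} and \ref{linear} and by \eqref{test},
$$
|z\cdot G|\le C\rho(\mu_T,\nu)+C\varepsilon\sqrt\tau+|\mathcal R| .
$$
Let $\sqrt{\tau_0}\le\eta/2$. If $\rho(\mu_T,\nu)\le\varepsilon\sqrt\tau$, then one of the following events occurs:
\begin{itemize}
\item $\rho(\mu_T,\mu_{t_0})>\eta/2$;
\item $|\mathcal R|>\sqrt{\lambda\tau}$;
\item $\rho(\mu_{t_0},\nu)\le\eta$ and $|z\cdot G|\le C(\varepsilon+\sqrt\lambda)\sqrt\tau$.
\end{itemize}
By Markov's inequality, the first two have probabilities at most $C\lambda^2$ and $C\sqrt\lambda$. When $\rho(\mu_{t_0},\nu)\le\eta$, the variable $z\cdot G$ is conditionally Gaussian with variance at least $c\tau$. So the third event has probability at most $C(\varepsilon+\sqrt\lambda)$.
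\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(A)}. Let $b_1,\dots,b_k\in\Lip_s$, and let the rank of the noise at $\nu$ be at least $N_s$. Then there is $c>0$ such that
$$
D_\rho(E)\ge cE^{-1-1/s},\qquad E\ge1 .
$$
Moreover, $\Pb(\mu_T=\nu)=0$ for every admissible control.
\end{theorem}

\begin{proof}
Fix $\varepsilon$ and decrease $\tau_0$ so that the bound in Lemma \ref{small} is at most $1/4$. If $\mathcal E(\alpha)\le E$, then $\E\big(\int_{T-\tau}^T|\alpha|\big)^2\le\tau E$. Hence
\begin{equation}\label{markov}
\Pb\Big(\Big(\int_{T-\tau}^T|\alpha_t|dt\Big)^{s+1}>\varepsilon\sqrt\tau\Big)\le\varepsilon^{-2/(s+1)}E\,\tau^{s/(s+1)} .
\end{equation}
Take $\tau=cE^{-1-1/s}$, with $c$ so small that $\tau\le\tau_0$ and the right-hand side is at most $1/4$. Then $\rho^2(\mu_T,\nu)>\varepsilon^2\tau$ with probability at least $1/2$, which proves the bound.

For all $\varepsilon\in(0,1]$ and small $\tau$, the probability $\Pb(\mu_T=\nu)$ is at most the sum of the bounds in Lemma \ref{small} and \eqref{markov}. Let $\tau\to0$ and then $\varepsilon\to0$.
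\end{proof}

\begin{remark}
If the rank is infinite and the fields belong to $\Lip_\infty$, the theorem applies with every $s$ and gives $D_\rho(E)\ge E^{-1-o(1)}$. In Example \ref{gauss}, the theorem already applies to a target with $n$ heavy points when $nd\ge N_s$.
\end{remark}

A single control field gains no power of $E$ from being rough.

\begin{theorem}\label{one}
Assume {\rm(A)}. Let $k=1$, and let the rank of the noise at $\nu$ be infinite. Then for every $\delta>0$ there is $c>0$ such that $D_\rho(E)\ge cE^{-1-\delta}$ for $E\ge1$.
\end{theorem}

\begin{proof}
Since $D_\rho$ is nonincreasing, we may take $E$ large. Fix $\kappa\in(0,1/4)$ and $N$ with $\kappa(N-1)>1/2$. Define $\tau$ by $E\tau^{1-4\kappa}=1/4$, and put $\lambda=\tau^{2\kappa}$ and $h=\tau^{1/2+\kappa}$. If $\mathcal E(\alpha)\le E$, then $\int_{t_0}^T|\alpha|>\lambda$ with probability at most $1/4$. Stop the control at this level and apply Lemma \ref{linear}.

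The point $Y_T$ lies on the integral curve of $b_1$ in $H$ through $X_{t_0}$, at the parameter $\int_{t_0}^T\alpha\in[-1,1]$. The image of this piece of curve under $F$ is covered by $C/h$ balls of radius $h$ with $\mathcal F_{t_0}$-measurable centres. So if $\rho(\mu_T,\nu)\le h$ and $|\mathcal R|\le h$, then $G$ lies in one of $C/h$ balls of radius $Ch$ with $\mathcal F_{t_0}$-measurable centres. When $\rho(\mu_{t_0},\nu)\le\eta$, each such ball has conditional probability at most $C\tau^{\kappa N}$. Thus, for the stopped control,
$$
\Pb(\rho(\mu_T,\nu)\le h)\le C\big(\lambda^2+\tau^\kappa+\tau^{\kappa(N-1)-1/2}\big)\le1/4 .
$$
Hence $D_\rho(E)\ge h^2/2=cE^{-(1+2\kappa)/(1-4\kappa)}$. It remains to take $\kappa$ small.
\end{proof}

\section{Two Control Fields Attaining the Bound}\label{sec_Up}

In this section $k=2$, and we add the following assumption.

\medskip
\noindent\textbf{(B)} The functions $b_0$ and $\sigma$ have derivatives of all orders in $x$, each bounded on $\R^d\times\mathcal P_2$. The measure $\mu_0$ has compact support, and $\nu=\mu_0\circ\Theta^{-1}$ for an orientation-preserving $C^\infty$ diffeomorphism $\Theta$ of $\R^d$.
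\medskip

We write $B_L$ for the closed ball of radius $L$ centred at the origin.

\subsection{The fields}

Let $\ve$ be the first coordinate vector, and put
$$
M(\mu)=\int x\cdot\ve\,(\mu-\nu)(dx).
$$
Let $(h_n)_{n\ge1}$ be the orthonormal basis of $L^2(\R^d;\R^d)$ formed by the Hermite functions times the coordinate vectors, ordered by degree. We use two standard facts. First, $\|h_n\|_{C^p}\le C_pn^p$ for $p\ge0$. Second, for each $q$ there is $p$ such that
\begin{equation}\label{hermite}
\sum_nn^q|\langle v,h_n\rangle|\le C_qL^p\|v\|_{C^p}\quad\text{if }\operatorname{supp}v\subset B_L,\ L\ge1 .
\end{equation}
This follows by integration by parts, since $h_n$ is an eigenfunction of $-\Delta+|x|^2$ with eigenvalue at least $cn^{1/d}$.

For $j\ge1$ and $1\le n\le2^{j/4}$, the intervals
$$
\Big(2^{-j}\big(1+\tfrac1{n+1}\big),\ 2^{-j}\big(1+\tfrac1n\big)\Big)
$$
are disjoint. Denote their midpoints by $w_{jn}$ and their lengths by $\delta_{jn}=2^{-j}/(n(n+1))$. Fix $\psi\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ on $[-\frac14,\frac14]$. Given real numbers $s_j\ge1$, put $\gamma_{jn}=(\delta_{jn}/n)^{s_j}$ and
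\begin{equation}\label{fields}
b_1=\ve,\qquad b_2(x,\mu)=\sum_{j,n}\gamma_{jn}\,\psi\Big(\frac{M(\mu)-w_{jn}}{\delta_{jn}}\Big)h_n(x-w_{jn}\ve).
\end{equation}

\begin{lemma}\label{regular}
The field $b_2$ is bounded and Lipschitz, uniformly in the sequence $(s_j)$. If all $s_j$ equal an integer $s$, then $b_2\in\Lip_s$. If $s_j\to\infty$, then $b_2\in\Lip_\infty$.
\end{lemma}

\begin{proof}
Regard the sum as a function of $(x,M)\in\R^{d+1}$. Its terms have disjoint supports, and their derivatives of order $p$ are bounded by $C_p(\delta_{jn}/n)^{s_j-p}$. Suppose that $s_j\ge s$ for all large $j$. Then the series converges uniformly together with its derivatives of order at most $s-1$, and the derivatives of order $s$ of its partial sums are uniformly bounded. For $s=1$ these bounds do not depend on $(s_j)$. Since $M$ is Lipschitz and $\partial_\mu M=\ve$, the claims follow.
\end{proof}

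\subsection{Estimates for the flow}

Fix a real number $s\ge1$ and a small parameter $\tau$, which will be the order of the mean square error. Until the end of Lemma \ref{control}, we assume that
\begin{equation}\label{sj}
s_j\le s\quad\text{whenever }2^{-j}\ge\tau .
\end{equation}
Constants may depend on $s$, but not on the sequence $(s_j)$.

We use the stochastic domination notation of \cite{EKY}. An event is \emph{negligible} if its probability is $O(\tau^q)$ for every $q$. For a random variable $Z\ge0$ and a deterministic $a>0$, both depending on $\tau$, we write $Z\prec a$ if $\{Z>\tau^{-\varepsilon}a\}$ is negligible for every $\varepsilon>0$. For a random smooth map $f$ on $\R^d$, we write $f\prec a$, or $f=O_\prec(a)$, if
$$
\|f\|_{C^p(B_{\tau^{-q}})}\prec a\quad\text{for all }p,q .
$$
The words ``on $K$'' mean that the balls are replaced by the set $K$. The estimates below are uniform over families with at most $\tau^{-1}$ members, so they hold simultaneously and can be added.

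By Sobolev's inequality on unit balls, Markov's inequality and a union bound,
\begin{equation}\label{moment}
\sup_x\|D^pf(x)\|_{L^q(\Omega)}\le C_{p,q}\,a\ \text{ for all }p,q\quad\Longrightarrow\quad f\prec a .
\end{equation}
If $f\prec a$, $\Phi-\id\prec1$, $\Psi-\id\prec1$ and $\Phi-\Psi\prec a'$, then the chain rule gives
\begin{equation}\label{compose}
f\circ\Phi\prec a,\qquad f\circ\Phi-f\circ\Psi\prec aa' .
\end{equation}
If the assumptions on $\Phi$ and $\Psi$ hold only on a fixed compact set, then \eqref{compose} holds on that set.

We also use the following fact \cite[Theorem 4.6.5]{Kunita}. An It\^o equation whose progressively measurable coefficients are bounded together with all their space derivatives generates a flow of $C^\infty$ diffeomorphisms.

\begin{lemma}\label{flow}
{\rm(i)} The solution $X^0$ of \eqref{state} with $\alpha=0$ satisfies, uniformly in deterministic $t\ne t'$,
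$$
X^0_t-\id\prec1,\qquad(X^0_t)^{-1}-\id\prec1,\qquad X^0_t-X^0_{t'}\prec|t-t'|^{1/2}.
$$

{\rm(ii)} Let $\sqrt\theta\le a\le\tau^{1/28}$. On $[t_0,t_0+\theta]$, let $\tilde b_t(x)$ and $\tilde\sigma_t(x,r)$ be progressively measurable fields that obey, with all their derivatives in $x$, the same bounds as $b_0$ and $\sigma$. Let $g_t(x)$ be $\mathcal F_{t_0}$-measurable, with $\int\|g_t\|_{C^p(\R^d)}dt$ finite and $\prec a$ for all $p$. Define
\begin{gather*}
d\Phi_t=(g_t+\tilde b_t)(\Phi_t)dt+\int_{\R^d}\tilde\sigma_t(\Phi_t,r)W(dt,dr),\qquad\Phi_{t_0}=\id,\\
\xi(x)=\int_{t_0}^{t_0+\theta}\int_{\R^d}\tilde\sigma_t(x,r)W(dt,dr).
\end{gather*}
Then $\xi\prec\sqrt\theta$, and $\E\|\xi\|_{C^p(K)}^2\le C_{p,K}\,\theta$ for compact $K$. Moreover,
$$
\sup_t\sup_{B_{1/\tau}}|\Phi_t-\id|\prec a,\qquad\Phi_{t_0+\theta}=\id+\int_{t_0}^{t_0+\theta}g_tdt+\xi+O_\prec(a^2).
$$
\end{lemma}

\begin{proof}
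(i) Each space derivative of $X^0$ solves a linear equation with bounded coefficients, whose free terms are polynomial in the derivatives of lower order. The matrix $(DX^0_t)^{-1}$ also solves a linear equation with bounded coefficients. We apply the Burkholder--Davis--Gundy and Gronwall inequalities, by induction on the order. This gives the hypothesis of \eqref{moment} for $X^0_t-X^0_{t'}$ with $a=|t-t'|^{1/2}$, and for $(DX^0_t)^{-1}$ with $a=1$.

Outside a negligible event, $|X^0_t-\id|\le\tau^{-q}$ on $B_{2\tau^{-q}}$. By Brouwer's theorem, $(X^0_t)^{-1}$ then maps $B_{\tau^{-q}}$ into $B_{2\tau^{-q}}$. The formulas for the derivatives of an inverse map give $(X_t^0)^{-1}-\id\prec1$.

(ii) The claims on $\xi$ follow from the Burkholder--Davis--Gundy and Sobolev inequalities. Fix $p$ and a small $\varepsilon>0$, and put $\bar a=\tau^{-\varepsilon}a\le1$. Replace $g$ by zero on the negligible $\mathcal F_{t_0}$-measurable event $\{\int\|g_t\|_{C^{p+2}}dt>\bar a\}$. We work conditionally on $\mathcal F_{t_0}$, so that $g$ is deterministic.

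In the equations for $\Phi_t-\id$ and its derivatives, the Gronwall weight $C(1+\|g_t\|_{C^1})$ has bounded integral. The free terms have $L^q$ norm at most $C(\bar a+\sqrt\theta)$. The same induction as in (i) gives
$$
\sup_x\Big\|\sup_t|D^i(\Phi_t-\id)(x)|\Big\|_{L^q}\le C\bar a,\qquad0\le i\le p+1 .
$$
The remainder in the expansion of $\Phi_{t_0+\theta}$ equals
$$
\int(g_t\circ\Phi_t-g_t)dt+\int\tilde b_t\circ\Phi_t\,dt+\iint(\tilde\sigma_t\circ\Phi_t-\tilde\sigma_t)W(dt,dr).
$$
Its derivatives up to order $p+1$ therefore have $L^q$ norm at most $C(\bar a^2+\theta+\bar a\sqrt\theta)\le C\bar a^2$. We conclude as in \eqref{moment}, since $p$, $q$ and $\varepsilon$ are arbitrary.
\end{proof}

\subsection{One move}

We now describe a control that displaces the particles approximately by a given small field $v$. A \emph{move} with data $(v,a,\theta)$ occupies a deterministic interval $[t_0,t_0+\theta]$. We require that
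$$
\max(\sqrt\tau,\sqrt\theta)\le a\le\tau^{1/28},\qquad v\prec a,\qquad\operatorname{supp}v\subset B_{2L},
$$
where $1\le L\prec1$, and $v$ and $L$ are $\mathcal F_{t_0}$-measurable.

Choose $\ell=2^{-j}$ with $\ell\le a^{1/(s+1)}<2\ell$. For small $\tau$ we have $\ell\ge\tau$, so $s_j\le s$. Let $y$ be the point of $[-3L,3L]$ nearest to $M(\mu_{t_0})$, and expand
$$
v=\sum_nc_nh_n(\cdot-y\ve).
$$
Let $A_t$ be the following piecewise linear path. It starts at $0$, visits the points $w_{jn}-y$ for $n=1,\dots,\lfloor2^{j/4}\rfloor$ in this order, and returns to $0$ at time $t_0+\theta$. At the $n$th point it rests for the time $\Delta_n=\theta/(4n^2)$. During the remaining time, which is at least $\theta/2$, it moves with constant speed. Put $\alpha^1_t=\dot A_t$. During the $n$th rest, put
$$
\alpha^2_t=\frac{c_n}{\gamma_{jn}\Delta_n},\qquad g_t=\frac{c_n}{\Delta_n}h_n(\cdot-y\ve),
$$
and let $\alpha^2_t=0$ and $g_t=0$ at all other times.

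Since $\delta_{jn}\ge\ell^{3/2}/2$, formula \eqref{fields} gives $\alpha^2_tb_2(x,\mu_t)=g_t(x-A_t\ve)$ as long as
\begin{equation}\label{window}
|M(\mu_t)-y-A_t|\le\ell^{3/2}/8 .
\end{equation}
We first study the \emph{auxiliary equation}, obtained from \eqref{state} by writing $g_t(x-A_t\ve)$ in place of $\alpha^2_tb_2(x,\mu_t)$ whether or not \eqref{window} holds. Its solution is
\begin{equation}\label{aux}
X_t=A_t\ve+\Phi_t\circ X_{t_0},
\end{equation}
where $\Phi_t$ is the flow of Lemma \ref{flow}(ii) with $\tilde b_t=b_0(\cdot+A_t\ve,\mu_t)$ and $\tilde\sigma_t=\sigma(\cdot+A_t\ve,\mu_t)$. We call $\Phi=\Phi_{t_0+\theta}$ the map of the move, and $\xi$ its noise.

\begin{lemma}\label{move}
Lemma \ref{flow}{\rm(ii)} applies to every move, and
\begin{gather}
\Phi=\id+v+\xi+O_\prec(a^2),\label{map}\\
\int_{t_0}^{t_0+\theta}|\alpha_t|^2dt\le\frac C\theta\Big(y^2+\ell^2+\ell^{-2s}\sum_nn^{6s+2}c_n^2\Big).\label{energy}
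\end{gather}
In the last formula, $\ell^2+\ell^{-2s}\sum_nn^{6s+2}c_n^2\prec a^{2/(s+1)}$.
\end{lemma}

\begin{proof}
The field $v(\cdot+y\ve)$ is supported in $B_{5L}$. So \eqref{hermite} gives $\sum_nn^q|c_n|\prec a$ for every $q$. This proves the last claim, and shows that $\int\|g_t\|_{C^p}dt\prec a$. For $q\ge4(s+1)$,
$$
\Big\|v-\int g_tdt\Big\|_{C^p}\le C\sum_{n>\ell^{-1/4}}n^p|c_n|\le C\ell^{q/4}\sum_nn^{p+q}|c_n|\prec a^2 .
$$
Now \eqref{map} follows from Lemma \ref{flow}(ii).

The path $A$ has length at most $2|y|+4\ell$, so $\int|\alpha^1|^2\le2(2|y|+4\ell)^2/\theta$. Also $\int|\alpha^2|^2=\sum_{n\le2^{j/4}}c_n^2/(\gamma_{jn}^2\Delta_n)$, and $\gamma_{jn}\ge(\ell/(2n^3))^s$. This gives \eqref{energy}.
\end{proof}

\subsection{The control}

\begin{lemma}\label{control}
Assume {\rm(A)} and {\rm(B)}. For each real $s\ge1$ there are $C_s,\tau_s>0$ with the following property. If $\tau\le\tau_s$ and \eqref{sj} holds, then equation \eqref{state} with the fields \eqref{fields} has an admissible control such that
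$$
\mathcal E(\alpha)\le C_s\tau^{-s/(s+1)},\qquad\E\|X_T-\Theta\|^2\le C_s\tau .
$$
\end{lemma}

\begin{proof}
Let $B$ be a closed ball centred at the origin whose interior contains $\operatorname{supp}\mu_0$. Let $B'$ be the concentric ball whose radius is larger by one. By the disc theorem \cite[Chapter 8, Theorem 3.1]{Hirsch}, there is a smooth compactly supported isotopy $(\Theta_\lambda)_{0\le\lambda\le1}$ of $\R^d$ with $\Theta_0=\id$ and $\Theta_1=\Theta$ on $B$. So we may assume that $\Theta=\Theta_1$.

Put $a_i=\tau^{2^i/28}$ for $i=0,1,2,3$. The control is zero up to a time $T'$. After that it consists of the consecutive moves described in Steps 1--3. Their durations are deterministic, and their sum tends to zero with $\tau$. We choose $T'$ so that the last move ends at $T$. Steps 1--4 concern the auxiliary equation.

\emph{Step 1. Undoing the free flow and approaching $\Theta$.}
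Let $I=\lceil a_0^{-2}\rceil$, and consider the $\mathcal F_{T'}$-measurable diffeomorphisms
$$
P_i=X^0_{T'(1-i/I)},\qquad P_{I+i}=\Theta_{i/I},\qquad0\le i\le I .
$$
They lead from $P_0=X_{T'}$ to $P_{2I}=\Theta$. By Lemma \ref{flow}(i), $P_i^{\pm1}-\id\prec1$ and $P_{i+1}-P_i\prec a_0$. In all moves we use
$$
L=\max_i\sup_{B'}|P_i|,\qquad1\le L\prec1 .
$$
Let $\chi_L=\chi(\cdot/L)$, where $\chi$ is smooth, equals $1$ on $B_1$, and is supported in $B_2$.

For each $i=0,\dots,2I-1$ we make two moves. The first has data $(v,a_0,a_0^6)$, where $v=\chi_L(P_{i+1}\circ P_i^{-1}-\id)$. By \eqref{map}, its map is $\Phi=\id+v+O_\prec(a_0^2)$. The second has data $(v',a_0^2,a_0^6)$, where $v'=\chi_L(\id+v-\Phi)$. Its map is $\Phi'=\id+v'+O_\prec(a_0^3)$. These estimates are uniform in $i$, because they do not use the outcome of the earlier pairs of moves. By \eqref{compose},
$$
\Phi'\circ\Phi=\Phi+v'+O_\prec(a_0^3),
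$$
and $\Phi+v'=P_{i+1}\circ P_i^{-1}$ on $B_L$. Hence
$$
Z_i:=P_{i+1}^{-1}\circ\Phi'\circ\Phi\circ P_i=\id+O_\prec(a_0^3)\quad\text{on }B'.
$$

After $i$ pairs of moves, the state is $P_i\circ Z_{i-1}\circ\dots\circ Z_0$. If a map $Z$ satisfies $\|Z-\id\|_{C^p(B)}\le1$, then $Z(B)\subset B'$ and
$$
\|Z_i\circ Z-Z\|_{C^p(B)}\le C_p\|Z_i-\id\|_{C^p(B')}.
$$
The sum of the right-hand sides over $i$ is $\prec Ia_0^3\le2a_0$. In particular, it is less than $1$ outside a negligible event. There, by induction, this sum bounds the $C^p(B)$ distance from every partial composition to the identity. So at the end of Step 1 we have $X-\Theta\prec a_0$ on $B$.

\emph{Step 2. Four Newton corrections.}
Write $U=X\circ\Theta^{-1}$ for the current state, so that the mass distribution is $\nu\circ U^{-1}$. Choose compact sets
$$
\Theta(B)=K_0\supset K_1\supset K_2\supset K_3\supset K_4\supset\operatorname{supp}\nu,
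$$
each contained in the interior of the preceding one. Choose smooth functions $\chi_0,\dots,\chi_3$ such that $\chi_i$ is supported in the interior of $K_i$ and equals $1$ near $K_{i+1}$.

Suppose that $U-\id\prec a_i$ on $K_i$. This holds for $i=0$ by Step 1. Make the move $(v,a_i,\theta)$ with $v=\chi_i(\id-U)$. By \eqref{map} and \eqref{compose}, the new state is
$$
\Phi\circ U=U+v+\xi+O_\prec(a_i^2)=\id+\xi+O_\prec(a_i^2)\quad\text{on }K_{i+1}.
$$
For $i=0,1,2$ we take $\theta=a_i^4$, so the new error is $\prec a_i^2=a_{i+1}$. For $i=3$ we take $\theta=a_3^2=\tau^{4/7}$. Let $\xi_0$ be the noise of this last move, and let $U_0$ be the resulting state. Then
\begin{equation}\label{U0}
U_0=\id+\xi_0+O_\prec(\tau^{4/7})\quad\text{on }K_4 .
\end{equation}

\emph{Step 3. Cancelling the noise of the preceding move.}
Let $\theta_i=2^{-i}\tau^{4/7}$, and define $i_*$ by $\tau\le\theta_{i_*}<2\tau$. For $i=1,\dots,i_*$, make the move $(-\chi_3\xi_{i-1},\sqrt{\theta_i},\theta_i)$. Denote its noise by $\xi_i$, its map by $\Phi_i$, and the resulting state by $U_i$.

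We have $\Phi_i-\id\prec\sqrt{\theta_i}$ and $\sum_i\sqrt{\theta_i}\le C\tau^{2/7}$. Therefore
\begin{equation}\label{near}
\max_i\sup_{K_4}|U_i-\id|\prec\tau^{2/7}.
\end{equation}
By \eqref{map}, \eqref{near} and the mean value theorem,
$$
\sup_{K_4}|U_i-U_{i-1}-(\xi_i-\xi_{i-1})|\prec\theta_i+\tau^{2/7}\sqrt{\theta_i}.
$$
Summing over $i$ and using \eqref{U0}, we get $\sup_{K_4}|U_{i_*}-\id-\xi_{i_*}|\prec\tau^{4/7}$. Since $4/7>1/2$, outside a negligible event
\begin{equation}\label{error}
\|X_T-\Theta\|\le\sup_{K_4}|\xi_{i_*}|+\sqrt\tau .
\end{equation}
The right-hand side has second moment at most $C\tau$.

\emph{Step 4. The energy.}
Put $\beta=s/(s+1)\ge1/2$. We apply \eqref{energy} to each move.

In Step 1 we have $|y|\le3L\prec1$. So its $4I$ moves cost $\prec a_0^{-8}=\tau^{-2/7}$ in total.

In Step 2 we have $|y|\le\sup_{K_4}|U-\id|\prec a_i$. So its first three moves cost
$$
\prec a_2^{2/(s+1)-4}=\tau^{-(4s+2)/(7s+7)},
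$$
and the fourth costs $\prec\tau^{-4\beta/7}$. Since $4s+2\le6s$, all the bounds so far are at most $\tau^{-6\beta/7}$.

In Step 3 we have $\ell\ge\tau^{1/4}/2$, while $|y|\prec\tau^{2/7}$ by \eqref{near}. So $|y|\le\ell$ outside a negligible event. In that case $v(\cdot+y\ve)$ is supported in a fixed ball, and \eqref{hermite} gives $\sum_nn^{6s+2}c_n^2\le C\|\xi_{i-1}\|^2_{C^p(K_3)}$ for some fixed $p$.

Altogether, outside a negligible event,
\begin{equation}\label{total}
\int_0^T|\alpha_t|^2dt\le\tau^{-\beta}+C\sum_{i=1}^{i_*}\theta_i^{-\beta}\Big(1+\theta_i^{-1}\|\xi_{i-1}\|^2_{C^p(K_3)}\Big).
\end{equation}
The geometric sum $\sum_i\theta_i^{-\beta}$ is at most $C\tau^{-\beta}$. By Lemma \ref{flow}(ii), the right-hand side of \eqref{total} therefore has expectation at most $C\tau^{-\beta}$, and it is also $\prec\tau^{-\beta}$.

\emph{Step 5. Return to the original equation.}
By Steps 1--3, outside a negligible event the mass lies in $B_{2L}\subset B_{1/\tau}$ at the start of every move. Since $\operatorname{supp}\nu\subset B_L$, we then have $y=M(\mu_{t_0})$. By \eqref{aux},
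$$
|M(\mu_t)-y-A_t|\le\sup_t\sup_{B_{1/\tau}}|\Phi_t-\id|\prec a\le C\ell^2 .
$$
As $\ell\le\tau^{1/(28s+28)}$, condition \eqref{window} holds during all moves outside a negligible event.

Let $\zeta$ be the first time at which \eqref{window} fails or $\int_0^t|\alpha|^2$ exceeds $\tau^{-1}$. By the above and Step 4, the event $\{\zeta<T\}$ is negligible. In \eqref{state} we use the control $\alpha_t\mathbf 1_{\{t<\zeta\}}$. By uniqueness, the solution coincides with the auxiliary one up to $\zeta$. So \eqref{error} and \eqref{total} hold for it outside a negligible event.

The stopped control always satisfies $\int_0^T|\alpha|^2\le\tau^{-1}$. Since the coefficients are bounded, this gives $\E\|X_T-\Theta\|^4\le C\tau^{-2}$. Thus the negligible event contributes $O(\tau)$ both to the energy and to the mean square error, which completes the proof.
\end{proof}

\begin{theorem}\label{upper}
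Assume {\rm(A)} and {\rm(B)}.

{\rm(i)} Let $s\ge1$ be an integer, and take $s_j=s$ in \eqref{fields}. Then $b_1,b_2\in\Lip_s$ and $D_W(E)\le CE^{-1-1/s}$ for $E\ge1$. If the rank of the noise at $\nu$ is at least $2^{s+1}$, then
$$
D_\rho(E)\asymp D_W(E)\asymp E^{-1-1/s},\qquad E\ge1 .
$$

{\rm(ii)} Let $\omega(E)>0$ tend to zero as $E\to\infty$. Then the sequence $(s_j)$ can be chosen so that $b_1,b_2\in\Lip_\infty$ and $D_W(E)\le E^{-1-\omega(E)}$ for all large $E$.
\end{theorem}

\begin{proof}
We have $W_2(\mu_T,\nu)\le\|X_T-\Theta\|$. Apply Lemma \ref{control} with $\tau=(C_s/E)^{1+1/s}$, and note that $\log_2(1/\tau)\le E$ for large $E$. We obtain constants $C_s'$ and $E_s$, independent of $(s_j)$, such that
\begin{equation}\label{Es}
D_W(E)\le C_s'E^{-1-1/s}\quad\text{if }E\ge E_s\text{ and }s_j\le s\text{ for all }j\le E .
\end{equation}

(i) For $E\le E_s$ we use the zero control, and otherwise \eqref{Es}. The regularity is given by Lemma \ref{regular}. For $k=2$ we have $N_s=2^{s+1}$, so Theorem \ref{lower} and the inequality $D_\rho\le CD_W$ give the two-sided bound.

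(ii) Increase the numbers $E_1,E_2,\dots$ so that they increase strictly to infinity and $C_s'E^{-1/s}\le E^{-\omega(E)}$ for $E\ge E_s$. Let $s_j$ be the largest integer $s$ with $E_s\le j$, and let $s_j=1$ if there is none. Then $s_j\to\infty$, so $b_2\in\Lip_\infty$. If $E_s\le E<E_{s+1}$, then $s_j\le s$ for all $j\le E$, and \eqref{Es} gives the claim.
\end{proof}

\begin{remark}
The maximum principle of \cite{DHHL} assumes Lipschitz coefficients with continuous first derivatives. For bounded control fields of this regularity and noise of infinite rank, Theorem \ref{lower} gives $D_\rho(E)\ge cE^{-2}$. The exponent $2$ cannot be lowered in this class. Indeed, if all $s_j$ equal a real number $s>1$, the proof of Lemma \ref{regular} shows that $b_2$ is continuously differentiable, and \eqref{Es} still holds.
\end{remark}

\section{Quadratic Cost Case}\label{sec_Q}

In this section, we consider the cost functional
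$$
J_R(\alpha)=\frac R2\,\E\int_0^T|\alpha_t|^2dt+\E\rho^2(\mu_T,\nu),\qquad0<R\le1 .
$$
This is the functional of \cite[Section 6]{DHHL} without the running state cost, and with a metric in the terminal term.

\begin{theorem}
Under the assumptions of Theorem \ref{lower},
$$
\inf_\alpha J_R(\alpha)\ge cR^{(s+1)/(2s+1)} .
$$
Under {\rm(A)} and {\rm(B)}, the fields of Theorem \ref{upper}{\rm(i)} give $\inf_\alpha J_R(\alpha)\le CR^{(s+1)/(2s+1)}$.
\end{theorem}

\begin{proof}
Put $E=R^{-s/(2s+1)}\ge1$. Then $RE=E^{-1-1/s}=R^{(s+1)/(2s+1)}$. If $\mathcal E(\alpha)>E$, the first term of $J_R$ is at least $RE/2$. Otherwise the second term is at least $cE^{-1-1/s}$, by Theorem \ref{lower}. For the upper bound, use $\inf J_R\le RE/2+D_\rho(E)$ and Theorem \ref{upper}(i).
\end{proof}

In particular, let the noise have infinite rank. Then the best possible order of the optimal cost is $R^{2/3}$ for Lipschitz fields. For fields in $\Lip_\infty$, the optimal cost is at least $R^{1/2+o(1)}$.

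\begin{remark}\label{means}
For $d=1$, the terminal cost in the linear quadratic example of \cite{DHHL} is
$$
-\iint(x-x')^2(\mu-\nu)(dx)(\mu-\nu)(dx')=2M(\mu)^2 .
$$
Take $b_1=1$ in \eqref{state}, and use the single feedback $\alpha_t=-M(\mu_t)/(T-t+\tau)$. By It\^o's formula,
$$
d\alpha_t=-\frac{\bar b_t\,dt+\int_\R\bar\sigma_t(r)W(dt,dr)}{T-t+\tau},
$$
where $\bar b_t$ and $\bar\sigma_t$ are the averages of $b_0$ and $\sigma$ with respect to $\mu_t$. They are bounded, so $\E\alpha_t^2\le C/(T-t+\tau)$. For small $\tau$ this gives
$$
\mathcal E(\alpha)\le C\log(1/\tau),\qquad\E M(\mu_T)^2=\tau^2\E\alpha_T^2\le C\tau .
$$
With this terminal cost, the error is exponentially small in the energy, and the optimal cost is $O(R\log(1/R))$ as $R\to0$. Under the assumptions of Theorem \ref{lower}, neither estimate extends to the metric $\rho$.
\end{remark}

\begin{remark}
The lower bounds do not cover a controlled diffusion coefficient, unbounded fields, or a drift that is nonlinear in the control. The field $b_2$ in \eqref{fields} depends on the mass distribution. We do not know whether the order $E^{-1-1/s}$ can be attained, under (B), by fields that depend only on the position.
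\end{remark}

\end{document}
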